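\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Algorithm}{Algorithm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tube}{\theta_{\mathrm{tube}}}

\title{Rollout scheduling and control via linear tubes with the optimal disturbance exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tube-based rollout control guarantees constraint satisfaction and convergence for a disturbed linear plant whose input is sent to a zero-order hold under a token bucket specification. The existing guarantee needs one error feedback gain that works for every inter-transmission interval up to the base period $M$ of the bucket. Such a gain may fail to exist however small the disturbance is. In this paper, we let the tube vary along the schedule. Under the earlier hypotheses, the new scheme keeps all feasible initial states and converges exponentially. Our main result compares it with all causal policies, including nonlinear and event-triggered ones. Let the plant be stabilizable with no eigenvalue on the unit circle other than $1$, and let the constraint and disturbance sets be compact neighborhoods of the origin. For large $M$, a periodic schedule with linear error feedback then tolerates the largest possible disturbance up to a constant factor if no eigenvalue lies outside the unit circle. Otherwise, that disturbance is exponentially small in $M$ and the loss is at most polynomial. For almost every plant, we also obtain the exponent in closed form.
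\end{abstract}

\section{Introduction}

A control loop that shares a network with other applications can update its input only at a limited rate. In a Networked Control System (NCS), this limit is often expressed by a traffic specification (TS) such as the token bucket, which fixes the average rate and permits bursts. Rollout control \cite{Antunes14,Wildhagen19} selects transmission times and input values jointly by model predictive control (MPC), with the TS as a constraint.

Wildhagen and Allg\"ower \cite{WA20} combined rollout control with tube MPC \cite{Mayne05} and proved recursive feasibility, constraint satisfaction and convergence under bounded disturbances. Like related self-triggered schemes \cite{Brunner16}, they use a multi-step invariant set. Their $[1,H]$ robust control invariant (RCI) set must be invariant, under a single gain, for every hold length from $1$ to some $H$ that is no shorter than the base period $M$ of the bucket. Their later work \cite{WA21} adds output feedback and more capable actuators, and retains this type of condition for the zero-order hold (ZOH). Schutz et al. \cite{Schutz26a,Schutz26b} treat invariance for prescribed hold lengths and transitions between them. These results leave open how the admissible disturbance compares with what an arbitrary scheduler and controller could tolerate under the same TS.

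Two other lines of work do compare with arbitrary policies. Robustly complete symbolic methods \cite{LiLiu18} find a controller whenever one exists for a slightly larger disturbance. They give no formula for the threshold, and their guarantee needs a mesh finer than the disturbance margin. For exponentially unstable plants, this mesh is exponentially small in $M$. For unconstrained plants, Antunes and Hespanha \cite{AH23} showed that event-triggering cannot improve the $\ell_2$ gain of optimal periodic control while transmitting less often.

In this paper, we keep the state feedback setup of \cite{WA20} and replace the $[1,H]$ RCI set by sets indexed by the nodes of a graph, an idea taken from constrained switching systems \cite{ASJ17}. The resulting scheme applies whenever the convergence theorem of \cite{WA20} does, and it converges exponentially. This part uses standard MPC arguments.

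Our main contribution is to show that the new hypothesis is close to necessary. We consider stabilizable plants without undamped oscillatory modes, compact constraint and disturbance sets with the origin in their interior, and large $M$. First, we characterize the largest disturbance that any causal policy tolerates, up to a factor polynomial in $M$, and attain it to the same accuracy with a periodic schedule and linear gains. Without exponentially unstable modes, the factor is constant. Second, for almost every plant with $m$ inputs and unstable eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\dots$, we show that this disturbance has size
\begin{equation*}
|\lambda_1\lambda_{m+1}\lambda_{2m+1}\cdots|^{-M}
\end{equation*}
up to polynomial factors, whatever the size of the bucket. Third, for almost every plant with more unstable modes than inputs, we show that the hypothesis of \cite{WA20} admits no positive disturbance size once $M$ is large.

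Section \ref{sec_setup} describes the NCS, Section \ref{sec_tube} the tubes and Section \ref{sec_scheme} the scheme. The main results are stated in Section \ref{sec_main} and illustrated in Section \ref{sec_example}. Section \ref{sec_summary} concludes. All proofs are in the Appendix.

We write $\I_{[a,b]}$ for the integers in $[a,b]$, and $\oplus$, $\ominus$ for the Minkowski sum and the Pontryagin difference. The Euclidean norm is $\|\cdot\|$, the spectral radius is $\operatorname{spr}$, and $\sigma_{\min}(\C):=\min_{\|\psi\|=1}\|\psi^\top\C\|$. ``Almost every'' refers to Lebesgue measure.

\section{Setup} \label{sec_setup}

The plant is
\begin{equation}
x_p(k+1)=Ax_p(k)+Bu_p(k)+w_p(k), \label{plant}
\end{equation}
with constraints $x_p(k)\in\X_p\subseteq\R^{n_p}$ and $u_p(k)\in\U_p\subseteq\R^{m}$. Both sets are closed and contain the origin. The disturbance satisfies $w_p(k)\in\theta\W_p$, where $\W_p$ is compact, convex and contains the origin. We call $\theta>0$ the disturbance size.

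The controller measures the state at every step and decides whether to transmit ($\gamma(k)=1$) or not ($\gamma(k)=0$). The actuator stores $u_s(k+1)=u_p(k)$. The input can be chosen freely if $\gamma(k)=1$, and $u_p(k)=u_s(k)$ otherwise. With $z:=(x_p,u_s)$, we have
\begin{equation}
\begin{aligned}
z(k+1)&=f(z(k),u_p(k))+(w_p(k),0),\\
f(z,u)&:=(Ax_p+Bu,\;u),
\end{aligned} \label{system}
\end{equation}
and the constraints become $z(k)\in\Z:=\X_p\times\U_p$. Performance is measured by $|z|^2:=x_p^\top Qx_p+u_s^\top Ru_s$ with $Q,R>0$.

The token bucket has integer parameters $c\ge g\ge1$ and $b\ge c-g$. Its level follows
\begin{equation}
\beta(k+1)=\min\{\beta(k)+g-\gamma(k)c,\,b\} \label{bucket}
\end{equation}
and must stay in $\I_{[0,b]}$. The base period is $M:=\lceil c/g\rceil$. We call a schedule $\gamma(\cdot)$ \emph{admissible} if it satisfies the TS from $\beta(0)=b$.

Since \eqref{bucket} is monotone in $\beta(k)$, a schedule that satisfies the TS from some initial level is admissible. So is every schedule whose inter-transmission intervals are at least $M$. An admissible schedule has at most $(b+kg)/c$ transmissions in any $k$ consecutive steps, so its long-run mean interval is at least $c/g>M-1$.

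\section{Schedule-dependent robust control invariant sets} \label{sec_tube}

Let $B_i:=\sum_{j=0}^{i-1}A^jB$. The theorems of \cite{WA20} require an $H\ge M$, a gain $K$ and a set $\Omega_p\ni0$ with
\begin{equation}
(A^i+B_iK)\Omega_p\oplus\bigoplus_{j=0}^{i-1}\theta A^j\W_p\subseteq\Omega_p,\quad i\in\I_{[1,H]}. \label{old}
\end{equation}
They also require $\Omega_p\subseteq\X_p$, so $\Omega_p$ is bounded if $\X_p$ is. The next lemma shows how restrictive this is.

\begin{lemma} \label{lem_fail}
Let $\W_p$ contain the origin in its interior. In each of the following cases, \eqref{old} has no bounded solution $\Omega_p\ni0$ for any $B$, $K$ and $\theta>0$:
\begin{enumerate}
\item[(a)] $\det(I+A)\le0$ and $H\ge2$.
\item[(b)] $A$ has more than $m$ eigenvalues outside the unit circle, the products of its eigenvalues over the $2^{n_p}$ index subsets are distinct, and $H\ge H_0(A)$.
\end{enumerate}
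\end{lemma}

The proof is in Appendix \ref{app_fail}. The products in (b) are distinct for almost every $A$. The difficulty comes from using one gain for all hold lengths, and the following definition removes this requirement.

\begin{definition} \label{def_graph}
A \emph{tube graph} is a finite directed graph with the following labels. Each node $v$ has a closed set $\Omega_v\subseteq\R^{n_p+m}$ and a level $\beta_v\in\I_{[0,b]}$. Each edge $a$ has a decision $\gamma_a\in\{0,1\}$ and a gain $K_a$, where $K_a=[0\;\,I]$ if $\gamma_a=0$. If $a$ leads from $v$ to $v'$, then $\beta_{v'}\le\beta_v+g-\gamma_ac$ and
\begin{equation}
f(e,K_ae)+(w_p,0)\in\Omega_{v'},\;\;\forall e\in\Omega_v,\,w_p\in\theta\W_p. \label{invariance}
\end{equation}
We set $\Omega:=\bigcup_v\Omega_v$.
\end{definition}

\section{Robust Rollout MPC Scheme} \label{sec_scheme}

Fix a tube graph, a horizon $N\ge1$, a weight $\mu>1$ and a terminal cost $V_f(v,\bar z)\in[0,\infty]$. Infinite values of $V_f$ encode the terminal constraint. The exponential weighting is the classical way to prescribe a decay rate \cite{AM69}.

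The problem $\mathcal P(z,\beta)$ optimizes over a path with nodes $v_0,\dots,v_N$ and edges $a_0,\dots,a_{N-1}$, nominal states $\bar z_i=(\bar x_{p,i},\bar u_{s,i})$ and nominal inputs $\bar u_i$:
\begin{align*}
V^*(z,\beta):=\min\;&\sum_{i=0}^{N-1}\mu^i|\bar z_i|^2+\mu^NV_f(v_N,\bar z_N)\\
\text{s.t. }\;&z-\bar z_0\in\Omega_{v_0},\quad\beta\ge\beta_{v_0},\\
&\bar z_{i+1}=f(\bar z_i,\bar u_i),\quad\bar z_i\in\Z\ominus\Omega_{v_i},\\
&\bar u_i=\bar u_{s,i}\text{ if }\gamma_{a_i}=0,\quad i\in\I_{[0,N-1]}.
\end{align*}
It is \emph{feasible} if $V^*(z,\beta)<\infty$. A star marks an optimizer.

\begin{Algorithm} \label{alg}
At each time $k\ge0$:
\begin{enumerate}
\item Measure $z(k)$ and solve $\mathcal P(z(k),\beta(k))$.
\item Set $\gamma(k)=\gamma_{a_0^*}$ and $u_p(k)=\bar u_0^*+K_{a_0^*}(z(k)-\bar z_0^*)$.
\item Transmit $u_p(k)$ if $\gamma(k)=1$.
\end{enumerate}
\end{Algorithm}

If $\gamma(k)=0$, Step 2 gives $u_p(k)=u_s(k)$, as the ZOH demands.

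\begin{remark}
For $k\ge1$, one may fix $v_0$ to the previous $v_1^*$ without affecting the proofs below. If the graph is a single cycle and the sets and $V_f$ are convex, each such step solves one convex program without integer variables.
\end{remark}

\section{Recursive Feasibility and Convergence} \label{sec_main}

\begin{assumption} \label{ass_term}
Each $V_f(v,\cdot)$ is lower semicontinuous. If $V_f(v,\bar z)<\infty$, then $\bar z\in\Z\ominus\Omega_v$, and there are an edge $a$ from $v$ to some $v'$ and an input $\bar u$, with $\bar u=\bar u_s$ if $\gamma_a=0$, such that
\begin{equation*}
|\bar z|^2+\mu V_f(v',f(\bar z,\bar u))\le V_f(v,\bar z).
\end{equation*}
\end{assumption}

If $\Omega\subseteq\Z$ and every node has an outgoing edge, the terminal constraint $\bar z_N=0$ satisfies this assumption.

\begin{theorem}[Recursive Feasibility and Robust Constraint Satisfaction] \label{thm_feas}
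Let Assumption \ref{ass_term} hold and let $\mathcal P(z(0),\beta(0))$ be feasible. Then, under Algorithm \ref{alg} and for all disturbances in $\theta\W_p$, the problem remains feasible, and $z(k)\in\Z$, $u_p(k)\in\U_p$ and $\beta(k)\in\I_{[0,b]}$ for all $k\ge0$.
\end{theorem}

\begin{theorem}[Exponential Convergence] \label{thm_conv}
Under the same conditions, with distances measured in $|\cdot|$,
\begin{equation*}
\operatorname{dist}(z(k),\Omega)^2\le\mu^{-k}V^*(z(0),\beta(0)),\quad k\ge0.
\end{equation*}
\end{theorem}

The proofs are in Appendix \ref{app_mpc}. The next two lemmas, proved in Appendix \ref{app_design}, supply tube graphs. The first shows that no case covered by \cite{WA20} is lost.

\begin{lemma} \label{lem_embed}
Under the hypotheses of \cite[Theorems 1 and 2]{WA20} with maximum horizon $N$, there are a tube graph with $\Omega\subseteq\operatorname{cl}(\Omega_p\times K\Omega_p)$, a weight $\mu>1$ and a $V_f$ satisfying Assumption \ref{ass_term}, such that $\mathcal P$ is feasible at every initial state that is feasible in \cite{WA20}.
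\end{lemma}

\begin{lemma} \label{lem_norm}
Let $\{z:|z|\le d\}\subseteq\Z$ with $d>0$, let $\rho\in(0,1)$, and let $\gamma(\cdot)$ be admissible and periodic. Let $K_k$ be gains and $p_k$ norms with the same period, where $K_k=[0\;\,I]$ if $\gamma(k)=0$. Suppose that, for all $k$, $z$ and $w_p\in\W_p$,
\begin{gather}
|z|\le p_k(z),\qquad p_{k+1}(f(z,K_kz))\le\rho\,p_k(z), \label{norms}\\
\theta\,p_k((w_p,0))\le(1-\rho)d/2. \label{size}
\end{gather}
Then the sets $\Omega_k=\{p_k\le d/2\}$ form a tube graph that is a single cycle. For $1<\mu<\rho^{-2}$, there is a convex $V_f$ satisfying Assumption \ref{ass_term} such that $\mathcal P(z,b)$ is feasible whenever $\min_kp_k(z)\le d$.
\end{lemma}

\subsection{Results on the admissible disturbance size}

We now determine for which $\theta$ Theorems \ref{thm_feas} and \ref{thm_conv} can be applied.

\begin{assumption} \label{ass_plant}
The pair $(A,B)$ is stabilizable, and $A$ has no eigenvalue on the unit circle except possibly $1$. The sets $\X_p$, $\U_p$ and $\W_p$ are compact and contain the origin in their interior.
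\end{assumption}

A \emph{causal policy} chooses $\gamma(k)$ and the transmitted value as arbitrary functions of the states up to time $k$. We compare two thresholds.
\begin{itemize}
\item $\theta^*$ is the supremum of all $\theta$ for which some causal policy, from some initial state, satisfies the TS and $z(k)\in\Z$ for all $k$ and all disturbances in $\theta\W_p$.
\item $\tube$ is the supremum of all $\theta$ for which the conditions of Lemma \ref{lem_norm} can be met.
\end{itemize}
For $\theta<\tube$, Theorems \ref{thm_feas} and \ref{thm_conv} hold on a neighborhood of the origin if the bucket is initially full. In particular, $\tube\le\theta^*$.

Choose coordinates $x_p=(x_+,x_o,x_-)$ in which $A=\operatorname{diag}(A_+,A_o,A_-)$, where the eigenvalues of the three blocks lie outside, on and inside the unit circle. Partition $B$ and $w_p$ accordingly and let $n_+:=\dim x_+$. If $n_+\ge1$, set $G:=(A_+-I)^{-1}B_+$ and
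\begin{equation}
\begin{aligned}
\C_k(\gamma)&:=\big[A_+^{k-s}G\big]_{s>k,\;\gamma(s)=1},\\
r^*&:=\sup_{\gamma\text{ admissible}}\;\inf_{k\ge0}\;\sigma_{\min}(\C_k(\gamma)).
\end{aligned} \label{rstar}
\end{equation}
The matrix $\C_k(\gamma)$ has one block of columns for each transmission after time $k$. Note that $r^*$ involves only schedules fixed in advance.

\begin{theorem}[Near-Optimal Disturbance Size] \label{thm_opt}
Let Assumption \ref{ass_plant} hold. There are constants $C,M_0$, independent of $(g,c,b)$, and a constant $q$, depending only on $n_p$ and $m$, such that the following holds for every token bucket with $M\ge M_0$.
\begin{enumerate}
\item[(a)] If $n_+=0$ and $\nu$ is the size of the largest Jordan block of $A_o$ (with $\nu=0$ if $A$ is Schur), then
\begin{equation*}
C^{-1}M^{-\nu}\le\tube\le\theta^*\le CM^{-\nu}.
\end{equation*}
\item[(b)] If $n_+\ge1$, then $\theta^*\le C\operatorname{spr}(A)^{-M}$ and
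\begin{equation*}
C^{-1}M^{-q}\,r^*\le\tube\le\theta^*\le CM^{n_++1}r^*.
\end{equation*}
Hence $\ln\tube/\ln\theta^*\to1$ as $M\to\infty$. The lower bound is attained with ellipsoids $\Omega_k$, whose number is polynomial in $M$ if $b/c$ is bounded.
\end{enumerate}
\end{theorem}

\begin{theorem}[Disturbance Exponent] \label{thm_exp}
Let the sets be as in Assumption \ref{ass_plant}. For almost every $A$ with $n_+\ge1$ and, given $A$, almost every $B$, the following holds. Order the eigenvalues of $A_+$ as $|\lambda_1|\ge\dots\ge|\lambda_{n_+}|$ and set
\begin{equation*}
\Lambda:=\sum_{j\ge0,\;jm<n_+}\ln|\lambda_{jm+1}|.
\end{equation*}
Then, as $M\to\infty$ and uniformly in $(g,c,b)$, both $\ln\theta^*$ and $\ln\tube$ equal $-\Lambda M+O(\ln M)$. This value is attained by transmitting every $M$ steps with a single gain.
\end{theorem}

The proofs are in Appendices \ref{app_opt} and \ref{app_exp}. The central step is the upper bound on $\theta^*$. A policy that watches the state could pick a schedule suited to the realized disturbance alone. We show that such a schedule succeeds only if the disturbance lies in one of polynomially many thin slabs, and we construct a disturbance that avoids these slabs at all times.

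\begin{remark}
For the plants of Theorem \ref{thm_exp}, event-triggering, nonlinear feedback and an arbitrarily large bucket are together worth no more, in terms of $\theta^*$, than shortening the base period by $O(\ln M)$ steps. The constants depend on the plant and the sets, so these results do not exclude a large benefit of event-triggering at a fixed small $M$.
\end{remark}

\section{Numerical Example} \label{sec_example}

All values in this section are obtained analytically. First, let $A=-2$, $B=1$, $\X_p=[-8,8]$, $\U_p=[-15,15]$, $\W_p=[-1,1]$ and $(g,c,b)=(1,3,10)$, so that $M=3$. By Lemma \ref{lem_fail}(a), the theorems of \cite{WA20} apply for no $\theta>0$. In contrast, the sets
\begin{equation*}
\Omega_i=\{(\alpha_ie+w,\tfrac83e):|e|\le7\theta,\;|w|\le(2^i-1)\theta\}
\end{equation*}
with scalar $e,w$ and $(\alpha_1,\alpha_2,\alpha_3)=(\frac23,\frac43,0)$ form a cycle with levels $0,1,2$. Its only transmission leaves node $3$ and uses the gain $[\frac83\;\,0]$. On these sets, the plant state is bounded by $\frac{37}3\theta$ and the input by $\frac{56}3\theta$. Theorems \ref{thm_feas} and \ref{thm_conv} therefore apply for $\theta\le\frac{24}{37}$. Step 1 of Appendix \ref{app_opt} shows that no causal policy tolerates $\theta>\frac87$.

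Second, let
\begin{equation*}
A=\begin{bmatrix}-4&0&0\\0&3&0\\0&0&2\end{bmatrix},\;
B=\begin{bmatrix}-5&0\\0&2\\1&1\end{bmatrix},\;
G=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},
\end{equation*}
with sets as in Assumption \ref{ass_plant}. Since $\det(I+A)<0$, \eqref{old} has no bounded solution for $M\ge2$. The two minors in \eqref{minors} satisfy $|\Delta|\ge\frac12 48^{-M}$ and $|\Delta'|=6^{-s_1}$, so the proof of Theorem \ref{thm_exp} applies. Both $\theta^*$ and $\tube$ equal $8^{-M}$ up to polynomial factors. This is exponentially smaller than the bound $4^{-M}$ given by the spectral radius.

Finally, for the double integrator studied in \cite{WA20}, both thresholds are of exact order $M^{-2}$ by Theorem \ref{thm_opt}(a).

\section{Summary and Outlook} \label{sec_summary}

We replaced the $[1,H]$ RCI set of robust rollout control by tubes that vary along the schedule. This preserves the earlier guarantees and makes convergence exponential. Under Assumption \ref{ass_plant} and for large $M$, periodic linear tubes tolerate the largest possible disturbance up to a constant or polynomial factor. For almost every plant, the exponent of this threshold is explicit.

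We have not optimized the polynomial factor in Theorem \ref{thm_opt}(b) and do not know whether it can be replaced by a constant. Theorems \ref{thm_feas} and \ref{thm_conv} cover plants with undamped oscillatory modes, but Theorem \ref{thm_opt} does not. The corresponding thresholds under noisy output feedback are also left open.

\appendix

\subsection{Proof of Lemma \ref{lem_fail}} \label{app_fail}

Suppose that a bounded solution exists and let $F_i:=A^i+B_iK$. Iterating \eqref{old} gives $\bigoplus_{l<t}\theta F_i^l\W_p\subseteq\Omega_p$ for all $t$. Since $\W_p$ contains a ball, $\sum_l\|F_i^l\|<\infty$. Thus $F_i$ is Schur for all $i\in\I_{[1,H]}$.

(a) A real Schur matrix $F$ has $\det(I-F)>0$. The identity $I-F_2=(I+A)(I-F_1)$ then gives $\det(I+A)>0$, a contradiction.

(b) The eigenvalues $\lambda_j$ of $A$ are distinct and differ from $0$ and $1$. Work in an eigenbasis and set $X:=I+(A-I)^{-1}BK$, so that $F_i=A^iX+I-X$. Let $\lambda_J:=\prod_{j\in J}\lambda_j$. By multilinearity in the rows, the sum of the principal minors of $F_i$ of order $l$ has the form $\sum_{|J|\le l}c_J\lambda_J^i$. The coefficients do not depend on $i$, and $c_J=\det X_{JJ}$ if $|J|=l$.

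Since $F_i$ is Schur, this sum has modulus at most $2^{n_p}$ for $i\le H$. The $\lambda_J$ are distinct and nonzero. Solving the Vandermonde system formed by the last values of $i$ gives $|\det X_{JJ}|\le C(A)|\lambda_J|^{-H}$. If $J_+$ indexes the eigenvalues outside the unit circle, it follows that
\begin{equation*}
\det(I-X_{J_+J_+})=\sum_{J\subseteq J_+}(-1)^{|J|}\det X_{JJ}
\end{equation*}
is within $1/2$ of $1$ for $H\ge H_0(A)$. However, $I-X$ has rank at most $m<|J_+|$, so this determinant is zero.

\subsection{Proof of Theorems \ref{thm_feas} and \ref{thm_conv}} \label{app_mpc}

Assumption \ref{ass_term} implies $V_f(v,\bar z)\ge|\bar z|^2$, and $\bar u_i$ is a component of $\bar z_{i+1}$. For each of the finitely many paths, the cost is thus coercive and lower semicontinuous on a closed set. A feasible problem therefore has an optimizer.

Suppose that $\mathcal P$ is feasible at time $k$. Then $z(k)\in\{\bar z_0^*\}\oplus\Omega_{v_0^*}\subseteq\Z$. Linearity of $f$ and Definition \ref{def_graph} give $z(k+1)-\bar z_1^*\in\Omega_{v_1^*}$ and $\beta(k+1)\ge\beta_{v_1^*}\ge0$. Drop the first step of the optimizer and append the edge and input from Assumption \ref{ass_term}. This candidate is feasible at $k+1$, and
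\begin{equation*}
\mu V^*(z(k+1),\beta(k+1))\le V^*(z(k),\beta(k))-|\bar z_0^*|^2.
\end{equation*}
Theorem \ref{thm_feas} follows by induction, using $u_p(k)=u_s(k+1)$. Theorem \ref{thm_conv} follows from $\operatorname{dist}(z(k),\Omega)^2\le|\bar z_0^*|^2\le V^*(z(k),\beta(k))$.

\subsection{Proof of Lemmas \ref{lem_embed} and \ref{lem_norm}} \label{app_design}

\emph{Lemma \ref{lem_embed}.} Let $\Omega^0:=\operatorname{cl}(\Omega_p\times K\Omega_p)$. The hypotheses of \cite{WA20} provide \eqref{old} with $H\ge M$ and a terminal gain $K_f$ for which $F_f:=A^M+B_MK_f$ is Schur. Take a feasible initial prediction of \cite{WA20} and continue it by the terminal control law given there. By the constraints of that problem and \cite[Assumption 1]{WA20}, the resulting nominal trajectory
\begin{itemize}
\item satisfies $z(0)-\bar z_0\in\Omega^0$ and stays in $\Z\ominus\Omega^0$,
\item starts with a transmission, satisfies the TS and has inter-transmission intervals of at most $H$, and
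\item transmits $K_f\bar x_p$ every $M$ steps from time $N$ on.
\end{itemize}

Take nodes $(j,\beta)\in\I_{[0,H]}\times\I_{[0,b]}$ with level $\beta$. For $j=0$, the set is $\Omega^0$. For $j\ge1$, it is the closure of the set of points $((A^j+B_jK)e+w,Ke)$ with $e\in\Omega_p$ and $w\in\bigoplus_{i<j}\theta A^i\W_p$. By \eqref{old}, all these sets lie in $\Omega^0$. If $\beta\ge c-g$, add a transmitting edge with gain $[K\;\,0]$ to $(1,\beta+g-c)$. If $1\le j<H$, add a holding edge to $(j+1,\min\{\beta+g,b\})$. Condition \eqref{invariance} follows from $B_{j+1}=AB_j+B$ and continuity.

Choose $\mu>1$ with $\mu^M\operatorname{spr}(F_f)^2<1$. For $t\in\I_{[0,M-1]}$, let plan $t$ hold for $t$ steps and then transmit $K_f\bar x_p$ every $M$ steps. Its cost $\sum_{i\ge0}\mu^i|\bar z_i|^2$ is a finite quadratic form in the initial state. Let $V_f(v,\bar z)$ be the least cost among the plans that follow a path from $v$ and keep the trajectory from $\bar z$ in $\Z\ominus\Omega^0$, or $\infty$ if there is none.

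This is a minimum of finitely many quadratic forms restricted to closed sets, so it is lower semicontinuous. After one step, plan $t$ becomes plan $t-1$ modulo $M$, which proves Assumption \ref{ass_term}. The trajectory above is feasible for $\mathcal P$.

\emph{Lemma \ref{lem_norm}.} Starting from $b$, the bucket levels at multiples of the period are nonincreasing nonnegative integers. The level is therefore eventually periodic with the same period, and we use these values as $\beta_k$. Condition \eqref{invariance} follows from \eqref{norms} and \eqref{size}. Set $V_f(k,\bar z):=p_k(\bar z)^2/(1-\mu\rho^2)$ on $\Omega_k$ and $\infty$ elsewhere. Since $\Omega_k\oplus\Omega_k\subseteq\Z$, Assumption \ref{ass_term} holds with $\bar u=K_k\bar z$. If $p_k(z)\le d$, then $\bar z_0=z/2$ with these inputs is feasible.

\subsection{Proof of Theorem \ref{thm_opt}} \label{app_opt}

Throughout, $M$ is large. The constant $C$ and the constants implied by $\lesssim$ and $\gtrsim$ do not depend on $(g,c,b)$. Let $\W_p$ contain the ball of radius $d_0$.

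\emph{Step 1: A bound for all plants.} Suppose that for some $\psi$,
\begin{equation*}
\theta d_0\sum_{i<M}\|\psi^\top A^i\|>\max_{x\in\X_p}|\psi^\top x|.
\end{equation*}
Once $u_p(k)$ is fixed, there are disturbances $w_p(k),\dots,w_p(k+M-1)$ that give $x_p(k+M)\notin\X_p$ unless a transmission occurs in $\I_{[k+1,k+M-1]}$. Apply them from $k=0$ and restart at each transmission. A policy that satisfies the state constraint then has all intervals at most $M-1$, which violates the TS. Applying this to the coordinate vectors gives
\begin{equation}
\theta^*\lesssim\Big(\sum_{i<M}\|A^i\|\Big)^{-1}. \label{basic}
\end{equation}
This proves the upper bound in (a) and the first claim in (b).

\emph{Step 2: The lower bound in (a).} Transmit every $M$ steps. Given a gain and $\rho$, set $p_k(z):=\sup_{i\ge0}\rho^{-i}|z(k+i)|$ along the undisturbed closed loop from $z(k)=z$. If finite, these are norms satisfying \eqref{norms}. For $\nu=0$, the zero gain and a fixed $\rho\in(\operatorname{spr}(A),1)$ give $p_k((w_p,0))\lesssim1$ on $\W_p$, as required.

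For $\nu\ge1$, write $A_o=e^Y$ with $Y$ nilpotent and choose a basis of Jordan chains of $Y$. Number each chain from level $0$, so that $Y$ raises the level by one. Let $D$ multiply level $l$ by $M^l$. Then $D^{-1}A_o^iD=e^{iY/M}$, and $D^{-1}B_o$ converges to the matrix $\hat B$ that keeps only the level $0$ rows of $B_o$.

In the variables $\hat x=D^{-1}x_o$ and $\hat u=Mu_p$, the system sampled every $M$ steps converges to the pair $(e^Y,\int_0^1e^{tY}dt\,\hat B)$. This pair is controllable by the Hautus test, because the left eigenvectors of $e^Y$ are supported on level $0$. Fix a stabilizing gain $\hat K$ for it and transmit $\hat u=\hat K\hat x$.

For large $M$, $\hat x$ then decays geometrically from period to period and grows by a bounded factor within a period, both uniformly in $M$. Take $\rho=1-\epsilon/M$ with a small fixed $\epsilon>0$. Since $\|D\|\lesssim M^{\nu-1}$, $\|D^{-1}\|\lesssim1$ and $A_-$ is Schur, the $p_k$ are finite and $p_k((w_p,0))\lesssim M^{\nu-1}$ on $\W_p$. By \eqref{size}, $\tube\gtrsim M^{-\nu}$.

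\emph{Step 3: A rough bound on $r^*$.} From now on, $n:=n_+\ge1$. Fix $\alpha>1$ with $\|A_+^{-i}\|\lesssim\alpha^{-i}$. Then $r^*\lesssim1$. We claim that
\begin{equation}
r^*\ge e^{-CM}. \label{rough}
\end{equation}
The pair $(A_+^{-1},G)$ is controllable, so $\max_{0\le i<n}\|\psi^\top A_+^{-i}G\|\gtrsim\|\psi\|$. Set $s_0=0$ and select $n$ columns as follows. Given $i-1$ columns, take a unit vector $\psi$ orthogonal to them. There are an $s_i\in\I_{[s_{i-1}+M,\,s_{i-1}+M+n-1]}$ and a column $h$ of $A_+^{-s_i}G$ with $|\psi^\top h|\gtrsim\|A_+\|^{-s_i}$. Select this column.

The selected columns are bounded, and their determinant has modulus at least $e^{-CM}$. Hence their smallest singular value has a lower bound of the same form. The schedule that repeats $s_1,\dots,s_n$ with period $s_n$ is admissible. Each of its matrices $\C_k$ contains the selected columns multiplied by $A_+^{-i}$ for some $i\le s_n$. This proves \eqref{rough}.

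We can therefore fix $L=\kappa M$, with an integer $\kappa$ independent of the bucket, such that
\begin{equation}
\alpha^{-L}\le e^{-M}r^*. \label{window}
\end{equation}
Let $\C_k^L$ be the part of $\C_k$ with $s\le k+L$. Then
\begin{equation}
0\le\sigma_{\min}(\C_k)-\sigma_{\min}(\C_k^L)\lesssim\alpha^{-L}. \label{truncation}
\end{equation}

\emph{Step 4: The upper bound in (b).} This step is in the spirit of the plank problem \cite{Bang51}. It uses maximal volumes \cite{GT01} and the method of conditional probabilities \cite{ES73}.

Every $\C_k^L$ is formed from some of the $Lm$ columns of $A_+^{-1}G,\dots,A_+^{-L}G$. For each set of at most $n-1$ of these columns, choose an orthogonal unit vector. This gives a set $\Psi$ with $|\Psi|\lesssim L^{n-1}$. For each $\C_k^L$, there is a $\psi\in\Psi$ with
\begin{equation}
|\psi^\top h|\le n\,\sigma_{\min}(\C_k^L)\quad\text{for all columns $h$ of }\C_k^L. \label{normal}
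\end{equation}
This is clear if the rank is below $n$. Otherwise, let $V_j$ be the largest volume spanned by $j$ columns, with $V_0=1$, and let $\psi$ be normal to columns attaining $V_{n-1}$. Then $|\psi^\top h|\le V_n/V_{n-1}$. Use an orthonormal basis containing the least left singular vector and expand a maximal determinant along that row. This gives $V_n\le n\,\sigma_{\min}(\C_k^L)V_{n-1}$ and proves \eqref{normal}.

Now take a causal policy and an initial state that tolerate $\theta$. Set $y(k):=x_+(k)+Gu_p(k)$ and $\delta(k):=u_p(k)-u_s(k)$. Both are bounded because $\Z$ is compact, and $\delta(k)=0$ if $\gamma(k)=0$. From $B_++G=A_+G$, we get
\begin{equation*}
y(k+1)=A_+y(k)+w_+(k)+G\delta(k+1).
\end{equation*}
Consequently,
\begin{align*}
\eta(k)&:=y(k)+\sum_{i=1}^LA_+^{-i}w_+(k+i-1)\\
&\phantom{:}=A_+^{-L}y(k+L)-\sum_{i=1}^LA_+^{-i}G\delta(k+i).
\end{align*}
Every realized schedule is admissible, so $\sigma_{\min}(\C_k)\le2r^*$ for some $k$. By \eqref{window}--\eqref{normal}, \emph{every} disturbance sequence thus belongs to at least one of the events
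\begin{equation*}
E_k:=\Big\{\min_{\psi\in\Psi}|\psi^\top\eta(k)|\le CLr^*\Big\},\quad k\ge0.
\end{equation*}

We restrict the disturbance to $w_o=0$, $w_-=0$ and $\|w_+\|\le\theta d_0$. Fixing the disturbances before time $k$ fixes $y(j)$ for all $j\le k$. For such $j$, let $P_k(j)$ be the probability of $E_j$ when the remaining $w_+$ are independent and uniform on their ball. The event is then a union of slabs in these variables, so the policy need not be measurable. The variable $\psi^\top A_+^{-1}w_+(k)$ has density $\lesssim1/\theta$. A union bound gives, for every past,
\begin{equation*}
P_k(k)\le\bar P:=CL^{n}r^*/\theta.
\end{equation*}

Define
\begin{equation*}
\Phi(k):=\sum_{j=\max\{0,k-L\}}^{k}(1-1/L)^{k-j}P_k(j).
\end{equation*}
For $j\le k$, the mean of $P_{k+1}(j)$ over $w_+(k)$ is $P_k(j)$. We can therefore choose $w_+(k)$ such that $\Phi(k+1)\le(1-1/L)\Phi(k)+\bar P$. Since $\Phi(0)\le\bar P$, this constructs a disturbance sequence with $\Phi(k)\le L\bar P$ for all $k$.

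This sequence belongs to some $E_j$. That event is decided by the disturbances before time $j+L$, so $P_{j+L}(j)=1$. Hence $L\bar P\ge(1-1/L)^L\ge1/4$, which gives $\theta\lesssim M^{n+1}r^*$.

\emph{Step 5: A periodic schedule.} The matrix $\C_k^L$ depends only on the word $\gamma(k+1)\cdots\gamma(k+L)$. Call this word good if $\sigma_{\min}(\C_k^L)\ge r^*/2$. By \eqref{rstar}, \eqref{window} and \eqref{truncation}, and after a shift by one step, some admissible schedule has only good words.

Among all such schedules, take a shortest segment $[k_1,k_2)$ for which the words starting at $k_1$ and $k_2$ agree and $\beta(k_2)\ge\beta(k_1)$. One exists because there are finitely many words and levels. Its periodic repetition has only good words, and it is admissible by monotonicity of \eqref{bucket}.

Suppose that the words at $i$ and $i'$ agree, where $k_1\le i<i'<k_2$. Minimality gives $\beta(i')<\beta(i)$. Deleting $[i,i')$ then creates no new word and lowers no later level, which yields a shorter segment. Thus the period is at most the number of words that occur in admissible schedules. This number is at most $(L+1)^{(b+Lg)/c}\le(L+1)^{b/c+2\kappa}$.

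\emph{Step 6: The gains.} Consider any periodic admissible schedule with $\sigma_{\min}(\C_k^L)\ge r$ for all $k$, where $r\ge e^{-M/2}r^*$. We show that Lemma \ref{lem_norm} applies to it with $\theta\gtrsim M^{-q}r$. Together with Step 5, this completes the proof. All exponents $O(1)$ in this step depend only on $n_p$ and $m$.

Let $\xi:=x_++Gu_s$, $\zeta:=(x_o,u_s)$ and $n_\zeta:=\dim\zeta$. Without disturbances, their successors are $A_+(\xi+G\delta)$ and $U(\zeta+E\delta)$, where
\begin{equation*}
U:=\begin{bmatrix}A_o&B_o\\0&I\end{bmatrix},\qquad E:=\begin{bmatrix}0\\I\end{bmatrix}.
\end{equation*}
The matrix $U$ is unipotent, and $(U,E)$ is controllable by the Hautus test.

Start from $z$ at time $k$. Let $\delta^1$ collect the input changes at the transmissions in $(k,k+L]$, and $\delta^2$ those at the next $n_\zeta$ transmissions. The latter occur by time $k+(n_\zeta+1)L$, because every word contains a transmission. Both $\xi$ and $\zeta$ are steered to zero if
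\begin{equation}
S_1\delta^1+S_2\delta^2=-\xi(k),\quad T_1\delta^1+T_2\delta^2=-\zeta(k), \label{steer}
\end{equation}
where the $S_i$ consist of the blocks $A_+^{k-s}G$ and the $T_i$ of the blocks $U^{k-s}E$.

The matrix $S_1=\C_k^L$ has a right inverse $S_1^\dagger$ of norm at most $1/r$. Also, $\|S_2\|\lesssim\alpha^{-L}$ and $\|T_1\|\lesssim M^{O(1)}$. For any $\psi$, the map $i\mapsto\psi^\top U^{-i}E$ is a polynomial of degree below $n_\zeta$. Lagrange interpolation at the $n_\zeta$ distinct integers used in $T_2$ bounds its values at $0,\dots,n_\zeta-1$ by $CM^{O(1)}\|\psi^\top T_2\|$. By controllability, $T_2$ has a right inverse $T_2^\dagger$ of norm $\lesssim M^{O(1)}$.

Set $\tilde S:=S_2T_2^\dagger$ and $\tilde T:=T_1S_1^\dagger$. By \eqref{window}, $\|\tilde S\|\le1$ and $\|\tilde S\tilde T\|\le1/2$ for large $M$. With $h:=(I-\tilde S\tilde T)^{-1}(\tilde S\zeta(k)-\xi(k))$, a solution of \eqref{steer} is
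\begin{equation*}
\delta^1=S_1^\dagger h,\qquad\delta^2=-T_2^\dagger(\zeta(k)+\tilde Th).
\end{equation*}
Both have norm $\lesssim M^{O(1)}|z|/r$. The whole trajectory obeys a bound of this form. For $\xi$, use $\xi(t)=-\sum_{s\ge t}A_+^{t-s}G\delta(s)$. For $\zeta$, use that $U$ is unipotent and the transfer takes at most $(n_\zeta+1)L+1$ steps. For $x_-$, use that $A_-$ is Schur. After the transfer, only $x_-$ is nonzero, and it decays at a rate independent of $M$.

Let $\rho:=(1+1/M)^{-1/2}$, and let $p_k(z)^2$ be the infimum of $\sum_{i\ge0}\rho^{-2i}|z(k+i)|^2$ over undisturbed trajectories from $z(k)=z$ that use this schedule. The weights are bounded during the transfer, so $p_k(z)\lesssim M^{O(1)}|z|/r$. This is a periodic linear-quadratic problem with finite cost. Hence $p_k^2$ is a positive definite quadratic form, and the optimal periodic gains satisfy
\begin{equation*}
p_k(z)^2=|z|^2+\rho^{-2}p_{k+1}(f(z,K_kz))^2.
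\end{equation*}
This implies \eqref{norms}. Since $1-\rho\gtrsim1/M$, \eqref{size} holds with $\theta\gtrsim M^{-q}r$.

\subsection{Proof of Theorem \ref{thm_exp}} \label{app_exp}

Again $n:=n_+$. Almost every $A$ has the following properties:
\begin{enumerate}
\item[(i)] Its eigenvalues are simple, nonzero and off the unit circle, and only conjugate eigenvalues share a modulus.
\item[(ii)] The argument $\varphi$ of each nonreal eigenvalue satisfies $|\sin M\varphi|\gtrsim M^{-2}$ for all $M\ge1$.
\item[(iii)] Each square matrix $[\lambda_i^{-s_j}]$ formed from distinct eigenvalues and distinct integers is nonsingular.
\end{enumerate}
Indeed, (i) and (iii) exclude countably many proper analytic sets of eigenvalues, and (ii) follows from the Borel--Cantelli lemma. These null sets pull back to null sets of matrices, because the map from $A$ to its real and upper half-plane eigenvalues is a submersion where they are simple. Given such an $A$, almost every $B$ makes $(A,B)$ controllable. Since $B\mapsto G$ is linear and onto, it suffices to argue for almost every $G$.

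\emph{Step 1: Upper bounds on minors.} In an eigenbasis, $\C_k$ has entries $\lambda_i^{-s_j}G_{il}$, where $k+s_1<k+s_2<\dots$ are the transmission times after $k$. Order the columns by $j$ and then by the input index $l$. Column $i$ then has time $t_i:=s_{\lceil i/m\rceil}$. Set
\begin{equation*}
\Pi:=\prod_{i=1}^n|\lambda_i|^{-t_i},\qquad\Pi':=\prod_{i=2}^n|\lambda_i|^{-t_{i-1}}.
\end{equation*}
With $s_0:=0$, we have
\begin{equation}
\frac{\Pi}{\Pi'}=\prod_{j\ge0,\;jm<n}|\lambda_{jm+1}|^{-(s_{j+1}-s_j)}. \label{ratio}
\end{equation}

Let $\Sigma_j$ be the Euclidean norm of the family of all $j\times j$ minors of $\C_k$, with $\Sigma_0=1$. By the Cauchy--Binet formula, $\sigma_{\min}(\C_k)$ equals $\Sigma_n/\Sigma_{n-1}$ up to constant factors. A minor of order $n$ has sorted column times $t_i'\ge t_i$. By the rearrangement inequality, each of its terms is $\lesssim\prod_i|\lambda_i|^{-t_i'}$. For a minor of order $n-1$, the corresponding bound is largest when row $1$ is omitted. Summing geometric series gives
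\begin{equation}
\Sigma_n\lesssim\Pi,\qquad\Sigma_{n-1}\lesssim\Pi'. \label{upper}
\end{equation}

\emph{Step 2: Lower bounds on minors.} Let $\Delta$ be the minor on the first $n$ columns. Let $\Delta'$ be the minor on rows $2,\dots,n$ and the first $n-1$ columns. We claim that, for almost every $G$,
\begin{equation}
\begin{aligned}
|\Delta|&\gtrsim M^{-O(1)}\Pi&&\text{if }s_j=jM,\\
|\Delta'|&\gtrsim s_n^{-O(1)}\Pi'&&\text{for all }(s_j),\text{ if }m\ge2.
\end{aligned} \label{minors}
\end{equation}
Both minors are polynomials in $G$. Consider the monomial produced by the main diagonal. Up to sign, its coefficient is a product of determinants $\det[\lambda_i^{-s_j}]$, one for each input index, in which $i$ advances in steps of $m$. The diagonal entries of these determinants multiply to $\Pi$ or $\Pi'$ in modulus. We normalize each determinant by its diagonal product.

If $s_j=jM$, these are Vandermonde determinants. By (i) and (ii), $|\lambda_{i'}^{-M}-\lambda_i^{-M}|\gtrsim M^{-2}|\lambda_{i'}|^{-M}$ for $i<i'$. Each normalized determinant thus has modulus $\gtrsim M^{-O(1)}$.

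If $m\ge2$, the moduli within each determinant strictly decrease by (i). The normalized determinant depends only on the differences $s_{j+1}-s_j$, and it is bounded away from zero. To see this, take any sequence of difference vectors and pass to a subsequence in which each difference is constant or tends to infinity. The diverging differences split the matrix into blocks. Terms of permutations that mix blocks tend to zero. The limit is the product of the normalized block determinants, which is nonzero by (iii).

We now use the Remez inequality of \cite{BG73}: for a real polynomial $P\neq0$ of degree at most $n$ on a fixed ball, the set where $|P|\le\epsilon\max|P|$ has measure at most $C\epsilon^{1/n}$, with $C$ independent of $P$. Apply it to the real or imaginary parts of $\Delta/\Pi$ and $\Delta'/\Pi'$, as polynomials in the real coordinates of $G$. Their maxima are bounded below through the coefficients just estimated, because all norms on polynomials of bounded degree are equivalent.

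Take $\epsilon=s_n^{-n(n+1)}$. At most $s^{n-1}$ tuples $(s_1,\dots,s_n)$ have $s_n=s$, so the exceptional measures are summable. By the Borel--Cantelli lemma, almost every $G$ is exceptional for only finitely many tuples. For these, the minors are nonzero almost everywhere and can be absorbed in the constant. Exhausting the space by balls proves \eqref{minors}.

\emph{Step 3: The lower bound on $r^*$.} Transmit at the multiples of $M$. At these times, \eqref{ratio}--\eqref{minors} give
\begin{equation}
\sigma_{\min}(\C_k)\gtrsim M^{-O(1)}e^{-\Lambda M}. \label{periodic}
\end{equation}
In between, $\C_{k+i}=A_+^i\C_k$ and $\|A_+^{-i}\|\lesssim1$. Thus \eqref{periodic} holds for all $k$.

\emph{Step 4: The upper bound on $r^*$.} Take an admissible schedule with $\sigma_{\min}(\C_k)\ge r^*/2$ for all $k$. Its intervals are $O(M)$ by \eqref{rough}, since $\sigma_{\min}(\C_k)\lesssim\alpha^{-s_1}$.

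If $m\ge2$, then \eqref{ratio}--\eqref{minors} give, at each transmission time,
\begin{equation*}
\ln r^*\le O(\ln M)-\sum_{j\ge0,\;jm<n}(s_{j+1}-s_j)\ln|\lambda_{jm+1}|.
\end{equation*}
Average over the transmissions. The long-run mean interval exceeds $M-1$, so $\ln r^*\le-\Lambda M+O(\ln M)$.

If $m=1$, we use a volume argument as in data-rate theorems \cite{NE04}. In real coordinates, $\Gamma_k:=\C_k\C_k^\top$ satisfies $A_+\Gamma_{k-1}A_+^\top=\Gamma_k+\gamma(k)GG^\top$, and $|\det A_+|=e^\Lambda$. Hence
\begin{equation*}
e^{2\Lambda}\det\Gamma_{k-1}\le\big(1+4\|G\|^2/(r^*)^2\big)^{\gamma(k)}\det\Gamma_k.
\end{equation*}
The determinants are bounded above and away from zero uniformly in $k$, and the long-run transmission rate is at most $g/c$. Multiplying over $k$ gives $e^{2\Lambda c/g}\le1+4\|G\|^2/(r^*)^2$. Therefore $r^*\lesssim e^{-\Lambda M}$.

In both cases, $\ln r^*=-\Lambda M+O(\ln M)$, and Theorem \ref{thm_opt}(b) gives the claim for $\theta^*$ and $\tube$. Finally, by \eqref{window}, \eqref{truncation} and \eqref{periodic}, Step 6 of Appendix \ref{app_opt} applies to the schedule of period $M$ with $r\gtrsim M^{-O(1)}r^*$. This schedule has one transmission per period and so needs a single gain.

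\end{document}
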